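\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\lst}{\le_{\rm st}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{Chi-square inference for locally symmetric modes\\ of log-concave densities, without smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

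\begin{abstract}
Doss and Wellner proved that the likelihood ratio statistic for the mode of a log-concave density has a universal limit law when the log-density is smooth and strictly curved there. Their simulations indicate that the law changes with the flatness of the mode. We show that the classical chi-square critical values are asymptotically conservative whatever the flatness, provided that the level sets become symmetric about the mode as they shrink. For a fixed number of independent samples from such densities on the line, the likelihood ratio statistic for any $q$ independent linear restrictions on the modes is asymptotically dominated by $\chi^2_q$. This holds uniformly over densities with a common modulus of symmetry, and it needs neither derivatives nor comparable sample sizes. Without symmetry, the one-sample $\chi^2_1$ interval is asymptotically valid for the median of the estimated mode, uniformly over all log-concave densities. We also obtain a pivotal limit law at every mode where the log-density falls off like $\kappa|x-m|^r$, $r\ge1$. The chi-square bounds come from Gromov's waist inequality. It shows that in every closed convex model for a Gaussian mean with identity covariance, the likelihood ratio statistic for a continuous $q$-dimensional functional is dominated by $\chi^2_q$ at some nonrandom value of the functional. A reflection symmetry forces this to be the true value.
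\end{abstract}

\noindent{\small {\bf AMS subject classifications.} Primary 62G07; secondary 62G10, 62G15, 62G20, 60E15.\\
{\bf Keywords.} Mode, likelihood ratio, log-concave, Wilks phenomenon, waist inequality, invelope.}

\section{Introduction and overview: a chi-square bound for modes}
\label{sec:intro}

Write $\cP$ for the upper semicontinuous log-concave densities $f=e^\vp$ on $\RR$. We call $m$ a mode of $f$ if $f(m)=\max f$, and we let $\cP_m$ consist of the members of $\cP$ that have $m$ as a mode. Given i.i.d.\ observations $X_1,\dots,X_n$, the likelihood ratio statistic for $f\in\cP_m$ is
\[
 2\log\lambda_n(m)=2\sup_{f\in\cP}\sum_{i=1}^n\log f(X_i)-2\sup_{f\in\cP_m}\sum_{i=1}^n\log f(X_i).
\]
\citet{DW} proved that $2\log\lambda_n(m)\to_d\DD$, a universal limit, if $\vp$ is twice continuously differentiable at its mode $m$ and $\vp''(m)<0$. This gives confidence intervals that involve no bandwidth. Their Section~6 leaves several questions open, among them the following.
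\begin{description}
\item[(a)] They conjecture a different limit for each order of flatness of the mode, and in their simulations flatter modes give larger statistics. Which critical value should be used when the order is unknown?
\item[(b)] Is coverage uniform over reasonable classes of densities?
\item[(c)] What can be said in other convex models, and in higher dimensions?
\end{description}

For (a) they suggest guessing an upper bound on the order, or estimating it. We show that validity requires neither. The theorem of \citet{Wilks} survives as an \emph{inequality}, with its usual number of degrees of freedom, as long as the two sides of the peak match.

To make this precise, let $f\in\cP_m$ and write
\[
 \{x:\vp(x)\ge\vp(m)-s\}=[m-a_-(s),\,m+a_+(s)],\qquad \ell(s)=a_-(s)+a_+(s).
\]
A \emph{modulus} is a function $\omega:(0,1]\to[0,1]$ with $\omega(s)\to0$ as $s\downarrow0$. Let $\mathcal S(\omega)$ be the set of pairs $(f,m)$ with $f\in\cP_m$ and
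\begin{equation}\label{eq:sym}
 |a_+(s)-a_-(s)|\le\omega(s)\,\ell(s),\qquad 0<s\le1 .
\end{equation}
We say that $f$ is \emph{locally symmetric} at $m$ if \eqref{eq:sym} holds for some modulus. By concavity this is so whenever $\{\vp(m)-\vp(m+x)\}/\{\vp(m)-\vp(m-x)\}\to1$ as $x\downarrow 0$. Thus every smooth interior mode of finite order is locally symmetric, however skewed $f$ may be elsewhere. So are the cusp of the Laplace density, the centre of any symmetric member of $\cP$, and the midpoint of any flat top.

Our main theorem treats several samples at once. Take independent samples of sizes $n_1,\dots,n_k$ from $f_1,\dots,f_k\in\cP$. Let $A$ be a $q\times k$ matrix of rank $q$, and consider the hypothesis that the densities have modes $\mathbf m=(m_1,\dots,m_k)$ with $A\mathbf m=\theta$. Its likelihood ratio statistic is
\[
 2\log\lambda(A,\theta)=\inf\Big\{\sum_{j=1}^k2\log\lambda^{(j)}_{n_j}(m_j'):\ A\mathbf m'=\theta\Big\},
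\]
where $\lambda^{(j)}_{n_j}$ is computed from sample $j$.

\begin{theorem}\label{thm:main}
Fix integers $1\le q\le k$ and a modulus $\omega$. For every $x>0$,
\[
 \limsup_{\min_jn_j\to\infty}\ \sup\ \Pr\{2\log\lambda(A,A\mathbf m)>x\}\ \le\ \Pr(\chi^2_q>x),
\]
where the supremum is over all $(f_j,m_j)\in\mathcal S(\omega)$, $1\le j\le k$, and all $q\times k$ matrices $A$ of rank $q$.
\end{theorem}

The densities may have different orders of flatness, so their modes may be estimated at different rates. For $k=q=1$, let $c_\alpha$ be the upper $\alpha$ point of $\chi^2_1$ and put
\[
 J_{n,\alpha}=\{m:2\log\lambda_n(m)\le c_\alpha\}.
\]
This set has asymptotic coverage at least $1-\alpha$, uniformly over $\mathcal S(\omega)$. That answers (a) and (b) for locally symmetric modes, at the price of a conservative critical value. For $\alpha=.05$ we use $3.84$, whereas the simulated critical value of $\DD$ in \citet{DW} is $1.11$.

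The next theorem describes what remains true without symmetry. It also shows that the larger critical value does not affect the rate. For $f\in\cP_m$ define $\eps_n=\eps_n(f)>0$ and $h_n=h_n(f)$ by
\begin{equation}\label{eq:scale}
 h_n=\ell(\eps_n),\qquad n f(m)\,h_n\,\eps_n^2=1 .
\end{equation}
Let $\widehat m_n$ be the smallest mode of the log-concave maximum likelihood estimator (MLE).

\begin{theorem}\label{thm:all}
{\rm A.} Let $m_n^*(f)$ be any median of $\widehat m_n$ under $f$. For every $x>0$,
\[
 \limsup_{n\to\infty}\ \sup_{f\in\cP}\ {\Pr}_f\{2\log\lambda_n(m_n^*(f))>x\}\le\Pr(\chi_1^2>x).
\]
{\rm B.} For every $\alpha\in(0,1)$,
\[
 \lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{m\in\RR,\ f\in\cP_m}{\Pr}_f\{J_{n,\alpha}\not\subset[m-Mh_n,\,m+Mh_n]\}=0 .
\]
\end{theorem}

No interval that is valid over all of $\cP$ can have length of smaller order than $h_n(f)$ at any $f$; see Remark~\ref{rem:lower}. Our method also gives the convergence conjectured in (a).

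\begin{theorem}\label{thm:pivot}
For every real $r\ge1$ there is a random variable $\DD_r$, stochastically no larger than $\chi_1^2$, with the following property. If $f\in\cP_m$ and $\vp(m)-\vp(m+x)\sim\kappa|x|^r$ as $x\to0$ for some $\kappa>0$, then $2\log\lambda_n(m)\to_d\DD_r$.
\end{theorem}

The case $r=2$ recovers Theorem~1.1 of \citet{DW} and shows that $\DD$ is dominated by $\chi^2_1$. We construct $\DD_r$ by duality, and we do not verify the integral representation that they propose for it.

The reason for the chi-square bound is a finite-sample fact about convex models, which also bears on (c). Let $Y\sim N(\mu,I_N)$, let $\cK\subset\RR^N$ be nonempty, closed and convex, and let $\Pi$ be the projection onto $\cK$. For a continuous map $T:\cK\to\RR^q$, the likelihood ratio statistic for $T=\theta$ is
\[
 \Lambda(\theta)=\inf\{|Y-\beta|^2:\beta\in\cK,\ T(\beta)=\theta\}-|Y-\Pi Y|^2 .
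\]

\begin{theorem}\label{thm:gauss}
{\rm A.} For every such $\mu$, $\cK$ and $T$ there is a nonrandom $\theta^*\in\RR^q$ with
\[
 \Pr\{\Lambda(\theta^*)>x\}\le\Pr(\chi^2_q>x)\qquad\text{for all }x\ge0 .
\]
{\rm B.} If $q=1$, any median of $T(\Pi Y)$ can serve as $\theta^*$.\\
{\rm C.} Suppose that $\mu\in\cK$, and that an isometry $S$ of $\RR^N$ satisfies $S^2={\rm id}$, $S\mu=\mu$, $S\cK=\cK$ and $T(S\beta)=2T(\mu)-T(\beta)$ for $\beta\in\cK$. Then $T(\mu)$ can serve as $\theta^*$.
\end{theorem}

Equality holds for linear models and surjective linear $T$. Some condition such as B or C is needed to identify $\theta^*$ with the truth. In refuting the Burrus conjecture, \citet{Batlle} showed that $\Lambda(T(\mu))$ need not be dominated by $\chi^2_1$ even for a linear functional on an orthant.

Likelihood ratio inference for irregular parameters under shape constraints was developed by \citet{BW}. Their approach, like that of \citet{DW}, finds the joint limit of the constrained and unconstrained estimators and then removes the nuisance parameters by scaling. \citet{BRW} found the limit law of $\widehat m_n$ at smooth modes of finite order. \citet{DHS} obtained a second pivot at strictly curved modes by normalizing with the knots of the MLE. \citet{CCZ}, for convex regression, and \citet{PK}, for unimodal distributions, give finite-sample intervals that need no symmetry. Those are specially constructed one-sample procedures, and their analysis does not concern the likelihood ratio. \citet{HSS} give normal approximations for likelihood ratio statistics in convex Gaussian models. Median bias also governs the validity of the quite different method of \citet{HulC}.

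Our proof of Theorem~\ref{thm:main} does not analyze the constrained MLE. We bound the likelihood ratio by the squared size of a perturbation of the data that makes the \emph{unconstrained} MLE satisfy the hypothesis. In a Gaussian model this is the squared distance to a fibre of a continuous map into $\RR^q$, and the waist inequality of \citet{Gromov} controls such distances. Most of the work lies in passing from Gaussian models to densities. We prove that near an arbitrary mode the MLE is asymptotically a continuous function of the local noise. This extends the ``invelope'' of \citet{GJW} to all the concave drifts that can arise at a mode, and to deterministic driving paths.

Section~\ref{sec:gauss} proves Theorem~\ref{thm:gauss}. Section~\ref{sec:local} states the local limit theory, whose proofs are deferred to Appendix~\ref{app}. Section~\ref{sec:proofs} proves Theorems~\ref{thm:main}--\ref{thm:pivot}. Section~\ref{sec:examples} gives examples, including concave regression in any dimension, and Section~\ref{sec:further} lists some open problems.

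\subsection{Notation and terminology}

We write $\lst$ for stochastic order, $\Phi$ for the standard normal distribution function, and $|B|$ for the length of an interval $B$. Concave functions on $\RR$ may take the value $-\infty$. For $\eta\in L^2$ we put $\bar\eta(t)=\int_0^t\eta$. A \emph{step function on} an open interval $I$ has finitely many steps and compact support in $I$. Constants $C$ may change from line to line.

\section{The inequality in Gaussian models}
\label{sec:gauss}

Let $\xi$ be a standard Gaussian vector in a finite-dimensional Euclidean space $E$, and let $F:E\to\RR^q$ be continuous. We use three published results.
\begin{description}
\item[(G1)] There is a $\theta\in\RR^q$ with $\dist(\xi,F^{-1}(\theta))^2\lst\chi^2_q$. This is due to \citet{Gromov}; see also \citet[Theorem~1.1]{Klartag}.
\item[(G2)] If $F$ is odd, (G1) holds with $\theta=0$ \citep[Theorem~4.2]{AK}.
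\item[(G3)] If $B\subset E$ is closed and $\Pr(\xi\in B)\ge\pi>0$, then $\Pr\{\dist(\xi,B)>s\}\le1-\Phi(s+\Phi^{-1}(\pi))$ for $s\ge0$ \citep{Borell,ST}.
\end{description}
When $\dim E\le q$, the first two are trivial, since one may take the fibre through the origin.

\begin{lemma}\label{lem:waist}
{\rm (i)} If $F\circ S=-F$ for an orthogonal involution $S$ of $E$, then $\dist(\xi,F^{-1}(0))^2\lst\chi^2_q$.\\
{\rm (ii)} Let $q=1$ and $\delta\ge0$. If the events $\{F(\xi)\le\delta\}$ and $\{F(\xi)\ge-\delta\}$ each have probability at least $\pi>0$, then
\[
 \Pr\{\dist(\xi,\{|F|\le\delta\})>s\}\le2\{1-\Phi(s+\Phi^{-1}(\pi))\},\qquad s\ge0.
\]
\end{lemma}

\begin{proof}
(i) Write $\xi=\xi_++\xi_-$ according to the eigenspaces of $S$ for $1$ and $-1$. The two parts are independent. Given $\xi_+$, the map $z\mapsto F(\xi_++z)$ is odd on the second eigenspace, so (G2) applies conditionally.

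(ii) By the intermediate value theorem, the distance to $\{|F|\le\delta\}$ is the larger of the distances to $\{F\le\delta\}$ and $\{F\ge-\delta\}$. Apply (G3) to each.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $y$ be any point with $T(\Pi y)=\theta$, and put $\Delta=\Pi Y-\Pi y$. Convexity of $\cK$ gives $\langle y-\Pi y,\Delta\rangle\le0$. Hence
\begin{equation}\label{eq:key}
\begin{split}
 \Lambda(\theta)&\le|Y-\Pi y|^2-|Y-\Pi Y|^2=2\langle Y-\Pi y,\Delta\rangle-|\Delta|^2\\
 &\le2\langle Y-y,\Delta\rangle-|\Delta|^2\le|Y-y|^2 .
\end{split}
\end{equation}
So $\Lambda(\theta)\le\dist(\xi,F^{-1}(\theta))^2$, where $\xi=Y-\mu$ and $F(z)=T(\Pi(\mu+z))$ is continuous. Part A follows from (G1). Part B follows from Lemma~\ref{lem:waist}(ii), applied to $F-\theta^*$ with $\delta=0$ and $\pi=1/2$. In part C we have $S(\mu+z)=\mu+S_0z$ for an orthogonal involution $S_0$, and $\Pi S=S\Pi$. Thus $F-T(\mu)$ changes sign under $S_0$, and Lemma~\ref{lem:waist}(i) applies.
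\end{proof}

\begin{remark}\label{rem:cube}
Normality cannot simply be dropped. Let $\cK=[-\frac12,\frac12]^N$ and $T(\beta)=\sum\beta_i$, and let the $Y_i$ be independent random signs. The symmetry in part C holds. Writing $\beta_i=(\frac12-\delta_i)Y_i$ with $\delta_i\ge0$, one finds $\Lambda(0)\ge\frac12|\sum Y_i|$, which is of order $\sqrt N$. So the passage to densities must use properties of the particular model.
\end{remark}

\section{Local limit processes at an arbitrary mode}
\label{sec:local}

\subsection{Rescaling}

Let $f\in\cP_m$, and abbreviate $\eps=\eps_n(f)$ and $h=h_n(f)$. The function $\ell$ is concave, so Jensen's inequality gives $1=f(m)\int_0^\infty\ell(s)e^{-s}ds\le f(m)\ell(1)$. Also $\ell(s)\ge s\ell(1)$ for $s\le1$. Therefore \eqref{eq:scale} implies
\begin{equation}\label{eq:epsn}
 \eps\le n^{-1/3}.
\end{equation}
Define
\[
 g_n(t)=\frac{\vp(m+ht)-\vp(m)}{\eps},\qquad p=e^{\eps g_n},\qquad P(B)=\int_Bp,\qquad G(t)=\int_0^tp .
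\]
Then $P(\RR)=n\eps^2$. The concave function $g_n$ has maximum $g_n(0)=0$, and $\{g_n\ge-1\}$ is an interval of length one. Hence
\begin{equation}\label{eq:decay}
 g_n(t)\le-|t|\qquad\text{for }|t|>1 .
\end{equation}
For $s,t\ge0$, concavity gives $p(s+t)\le p(s)p(t)$, so
\begin{equation}\label{eq:tail}
 G(\infty)-G(t)\le p(t)\,G(\infty).
\end{equation}
Together with its mirror image, this shows that $P\{p<\delta\}\le\delta P(\RR)$ for $\delta>0$.

To prove uniform statements we argue along sequences in which $n\to\infty$ and $(f,m)$ varies arbitrarily with $n$. Helly's theorem, applied to the unimodal functions $e^{g_n}$, gives a subsequence on which $g_n$ converges pointwise to a concave function $g:\RR\to[-\infty,0]$. \emph{We always pass to such a subsequence.} Let $I$ be the interior of $\{g>-\infty\}$. It is a nonempty open interval with $0\in\bar I$. Locally uniformly on $I$ we have $g_n\to g$, $p\to1$ and $G(t)\to t$.

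For a finitely supported positive measure $\nu$ with at least two atoms, and for upper semicontinuous concave $u$, put
\[
 \Psi_\nu(u)=\int u\,d\nu-\eps^{-2}\int e^{\eps u},\qquad
 \Lambda_\nu(t)=2\sup_u\Psi_\nu(u)-2\sup_{u:\ u(t)=\max u}\Psi_\nu(u).
\]
There is a unique maximizer of $\Psi_\nu$. It is finite exactly on the convex hull of the atoms, and affine between consecutive atoms \citep{DR,DSS}. If
\begin{equation}\label{eq:nu}
 \nu=c\,\eps\sum_{i=1}^n\delta_{(X_i-m)/h},\qquad c>0,
\end{equation}
then the log-density of the MLE at $m+ht$ is $\vp(m)+\eps u(t)-\log c$, where $u$ is this maximizer. The same substitution gives
\begin{equation}\label{eq:link}
 \Lambda_\nu(t)=c\cdot2\log\lambda_n(m+ht).
\end{equation}

\subsection{The limit as a function of the noise}

For a bounded interval $B$ with end points $s\le t$, which may or may not belong to $B$, put $\rho(B)=1+|G(s)|+|G(t)|$. Note that $P(B)\le\rho(B)$, and that $\rho(B')\le2\rho(B)$ when $B'\subset B$. Let $\cW$ be the set of functions $w$ on $\bar I$ with $w(0)=0$ and
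\[
 \|w\|_*=\sup_{s<t}\frac{|w(t)-w(s)|}{(t-s)^{1/4}(1+|s|+|t|)^{1/2}}<\infty .
\]
The Cauchy--Schwarz inequality gives $\|\bar\eta\|_*\le\|\eta\|_2$.

Let $(\nu_n)$ be finitely supported positive measures, and call $w_n=\nu_n-\eps^{-1}P$ their \emph{noise}. We say that $(\nu_n)$ is \emph{admissible, with constant $K$ and limit $w\in\cW$}, if the following hold.
\begin{description}
\item[(A1)] For large $n$, $\log p\ge-\eps^{-1/4}$ on the support of $\nu_n$.
\item[(A2)] For large $n$, $|w_n(B)|\le K\{P(B)+\eps^2\}^{1/4}\rho(B)^{1/2}$ for all bounded intervals $B$.
\item[(A3)] $w_n((s,t])\to w(t)-w(s)$ for all $s<t$ in $I$.
\end{description}
By (A2), the convergence in (A3) is locally uniform. For such a sequence we write $\Psi_n$ and $\Lambda_n$ for $\Psi_{\nu_n}$ and $\Lambda_{\nu_n}$, and $u_n$ for the maximizer of $\Psi_n$. The next theorem is deterministic.

\begin{theorem}\label{thm:local}
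{\rm A.} For each $w\in\cW$ there is exactly one concave function $u=U(w):I\to\RR$ for which some $Z\in C^1(I)$ satisfies:
\begin{itemize}
\item[\rm(i)] $(Z'-w)'=g-u$ on $I$;
\item[\rm(ii)] $Z\ge0$, and $u$ is affine on every interval where $Z>0$;
\item[\rm(iii)] $Z$ and $Z'$ tend to $0$ at a finite end of $I$, and $Z'(t)=o(|t|)$ at an infinite end.
\end{itemize}
The function $U(w)$ tends to $-\infty$ at an infinite end of $I$.\\
{\rm B.} If $w^N\to w$ pointwise and $\sup_N\|w^N\|_*<\infty$, then $U(w^N)\to U(w)$ locally uniformly on $I$.\\
{\rm C.} If $(\nu_n)$ is admissible with limit $w$, then $u_n\to U(w)$ locally uniformly on $I$, and $u_n(t)\to-\infty$ for $t\notin\bar I$.
\end{theorem}

\begin{remark}\label{rem:argmax}
Extend $U(w)$ by its limits at finite ends of $I$, and by $-\infty$ outside $\bar I$. It then attains its maximum. In part C, concavity shows that the sets $\{u_n\ge-M\}$ are eventually contained in a bounded interval, for each $M$. It also shows that $\limsup u_n(t_n)\le U(w)(t)$ whenever $t_n\to t$. At a finite end of $I$, this follows by extending a chord from inside $I$. Hence $\max u_n\to\max U(w)$, and maximizers of $u_n$ are bounded and accumulate only at maximizers of $U(w)$. The same is true in part B. It remains true for sums of such functions in separate variables, minus a continuous nonnegative penalty.
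\end{remark}

\begin{proposition}\label{prop:emp}
Define $\nu_n$ by \eqref{eq:nu} with $c=c_n=\exp(\zeta/\sqrt n)$, where $\zeta\sim N(0,1)$ is independent of the sample. Along a further subsequence, the samples and the factors $c_n$ can be realized on one probability space so that, almost surely, $c_n\to1$ and $(\nu_n)$ is admissible with limit $W$. Here $W$ is standard two-sided Brownian motion restricted to $\bar I$.
\end{proposition}

The factor $c_n$ is a device of the proof. It replaces a Brownian bridge by Brownian motion when the peak carries a nonvanishing fraction of the mass. By \eqref{eq:link} it has no asymptotic effect on the statistic.

We also need finite-dimensional approximations. Let $E_N\subset L^2(I)$ be spanned by the indicators of those cells $(i2^{-N},(i+1)2^{-N}]$ whose closures lie in $I\cap[-N,N]$. For $w\in\cW$, let $\xi_N(w)\in E_N$ equal the difference quotient of $w$ on each of these cells. Splitting an interval into whole cells and at most two partial cells shows that
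\begin{equation}\label{eq:interp}
 \overline{\xi_N(w)}\to w\ \text{ pointwise},\qquad \|\overline{\xi_N(w)}\|_*\le C\|w\|_* .
\end{equation}
The vector $\xi_N(W)$ is standard Gaussian in $E_N$.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:all} and \ref{thm:pivot}}
\label{sec:proofs}

\subsection{Two deterministic lemmas}

In this subsection $(\nu_n)$ is a fixed admissible sequence with limit $w$, and constants may depend on it. For $x>0$ let $\cN_n(x)$ be the set of concave $u$ with $\Psi_n(u)\ge\Psi_n(u_n)-x$.

\begin{lemma}\label{lem:near}
Fix $x,M>0$ and a compact interval $D\subset I$. There is a $C$ such that, for large $n$, every $u\in\cN_n(x)$ has the following properties.
\begin{itemize}
\item[\rm(i)] On $D$, $u$ is bounded by $C$ and is $C$-Lipschitz.
\item[\rm(ii)] $u<-M$ outside $[-C,C]$.
\item[\rm(iii)] $\Psi_n(u\wedge c)\ge\Psi_n(u)-C(\max u-c)_+$ for every $c\ge-M$.
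\end{itemize}
\end{lemma}

\begin{proof}
The function $u$ is finite on the convex hull of the atoms. Optimality of $u_n$ gives $\int(u-u_n)\,d\nu_n\le\eps^{-1}\int(u-u_n)e^{\eps u_n}$. Therefore
\begin{equation}\label{eq:breg}
 \Psi_n(u_n)-\Psi_n(u)\ge\eps^{-2}\int\{e^{\eps u}-e^{\eps u_n}-\eps(u-u_n)e^{\eps u_n}\},
\end{equation}
where the integrand is nonnegative and is read as $e^{\eps u}$ off the hull. Put $e_n(z)=(e^{\eps z/2}-1)/\eps$. This is increasing and tends to $z/2$ locally uniformly. Since $\log z\le2(\sqrt z-1)$, \eqref{eq:breg} implies $\int\{e_n(u)-e_n(u_n)\}^2\le x$. So the averages of $e_n(u)$ and $e_n(u_n)$ over an interval $B$ differ by at most $(x/|B|)^{1/2}$.

By Theorem~\ref{thm:local}C, every fixed nondegenerate compact subinterval of $I$ therefore contains a point where $|u|\le C$. Use two separated subintervals on each side of $D$. Concavity then gives (i). For any $M'$ there are unit intervals, far to the left and right, on which eventually $u_n\le-M'$. Each contains a point where $u\le-M'+2\sqrt x+1$. For large $M'$, concavity and (i) give (ii).

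For (iii), let $b=(u-c)_+$. By (ii) its level sets $\{b>s\}$, $s>0$, are subintervals of a fixed bounded interval. Integrating (A2) over these sets gives $\int b\,dw_n\le C\max b$. Since $e^{\eps b}-1\ge\eps b$ and $p\le1$,
\[
 \Psi_n(u)-\Psi_n(u\wedge c)\le\int b\,d\nu_n-\frac{e^{\eps c}}{\eps}\int b
 \le\int b\,dw_n+\frac{1-e^{\eps c}}{\eps}\int b .
\]
The last fraction is at most $M$, and $\int b\le C\max b$.
\end{proof}

The function $u\wedge u(t)$ has its maximum at $t$. So (iii) bounds the cost of turning an approximate mode into an exact one. The next lemma is the analogue of \eqref{eq:key} for densities.

\begin{lemma}\label{lem:tilt}
Let $\eta\in L^2(I)$ and $u^\eta=U(w+\bar\eta)$. There is a $C$ such that, whenever $t_n\to t\in I$ and $u^\eta(t)\ge\max u^\eta-1$,
\[
 \limsup_n\Lambda_n(t_n)\le\|\eta\|_2^2+C\{\max u^\eta-u^\eta(t)\}.
\]
\end{lemma}

\begin{proof}
First let $\eta$ be a step function on $I$. Reweight the data by $\nu_n^\eta=(1+\eps\eta)\nu_n$, which is a positive measure with the same atoms for large $n$. Its noise on an interval $B$ is
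\begin{equation}\label{eq:tiltnoise}
 w_n(B)+\int_B\eta p+\eps\int_B\eta\,dw_n .
\end{equation}
The second term is at most $\|\eta\|_2P(B)^{1/2}$ in absolute value. The third is $O(\eps)$, uniformly in $B$. Thus $(\nu_n^\eta)$ is admissible with constant $K+\|\eta\|_2+1$ and limit $w+\bar\eta$. By Theorem~\ref{thm:local}C its maximizers $u_n^\eta$ converge to $u^\eta$.

Put $\Delta_n=u_n-u_n^\eta$ and $\Delta=U(w)-u^\eta$. Apply \eqref{eq:breg} to $\nu_n^\eta$, with $u_n$ as the competitor, and keep only the integral over $\{\eta\ne0\}$. This gives
\[
 \Psi_n(u_n)-\Psi_n(u_n^\eta)\le-\eps\int\eta\Delta_n\,d\nu_n-\eps^{-2}\int_{\{\eta\neq0\}}e^{\eps u_n^\eta}(e^{\eps\Delta_n}-1-\eps\Delta_n).
\]
Now $\eps\nu_n(B)\to|B|$ for intervals $B$ with compact closure in $I$, and $\Delta_n\to\Delta$ locally uniformly. So the right side tends to $\int_{\{\eta\ne0\}}(-\eta\Delta-\Delta^2/2)\le\|\eta\|_2^2/2$. Hence
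\begin{equation}\label{eq:cost}
 \limsup_n2\{\Psi_n(u_n)-\Psi_n(u_n^\eta)\}\le\|\eta\|_2^2 .
\end{equation}

For general $\eta$, take step functions $\eta_N\to\eta$ in $L^2$. Their admissibility constants are bounded. If $N=N(n)\to\infty$ slowly enough, the sequence $(\nu_n^{\eta_{N(n)}})$ is admissible with limit $w+\bar\eta$, and its maximizers, again denoted by $u_n^\eta$, satisfy \eqref{eq:cost}.

Finally, apply Lemma~\ref{lem:near}(iii) to $u_n^\eta\in\cN_n(\|\eta\|_2^2+1)$, with $c=u_n^\eta(t_n)$ and $M=|\max u^\eta|+2$. We have $u_n^\eta(t_n)\to u^\eta(t)$, and $\max u_n^\eta\to\max u^\eta$ by Remark~\ref{rem:argmax}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take any sequence of problems as in the theorem with $\min_jn_j\to\infty$. It suffices to prove the bound along a subsequence. We use the subscript $n$ to label the problems. Rescale sample $j$ about $m_j$ with its own scale $h_j$. We may assume that the drifts converge to limits $g_j$ on intervals $I_j$. We may also assume that Proposition~\ref{prop:emp} holds for all the samples, with independent Brownian motions $W_1,\dots,W_k$.

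In local coordinates the hypothesis is the subspace
\[
 V_n=\{t\in\RR^k:A\,{\rm diag}(h_1,\dots,h_k)\,t=0\}
\]
of codimension $q$. By compactness of the Grassmannian we may assume that $V_n\to V$, again of codimension $q$. No relation between the scales $h_j$ is needed for this.

\medskip\noindent{\bf Step 1: the limit is symmetric.}
Consider one sample and drop $j$. For $s>0$ we have $\{g_n\ge-s\}=[-a_-(s\eps)/h,\,a_+(s\eps)/h]$. By \eqref{eq:sym} and the concavity of $\ell$,
\[
 |a_+(s\eps)-a_-(s\eps)|/h\le\omega(s\eps)\max(1,s)\to0 .
\]
Hence $I=-I$ and $g$ is even on $I$. In particular $0\in I$. If $(u,Z)$ satisfies (i)--(iii) of Theorem~\ref{thm:local} for $w$, then $(u(-\,\cdot),Z(-\,\cdot))$ satisfies them for $-w(-\,\cdot)$. By uniqueness,
\begin{equation}\label{eq:reflect}
 U(-w(-\,\cdot))(t)=U(w)(-t).
\end{equation}

\medskip\noindent{\bf Step 2: a continuous map that detects the hypothesis.}
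Modes do not depend continuously on the data, so we use a penalized version. For $\mathbf w=(w_1,\dots,w_k)$, let $t^*\in\RR^k$ maximize
\[
 \sum_{j=1}^kU_j(w_j)(t_j)-\dist(t,V)^2,
\]
and let $T(\mathbf w)$ be the orthogonal projection of $t^*$ onto $V^\perp\cong\RR^q$. The penalty is strictly convex in this projection, so $T(\mathbf w)$ does not depend on the choice of $t^*$. By Remark~\ref{rem:argmax}, $T$ is continuous for the convergence in Theorem~\ref{thm:local}B. By \eqref{eq:reflect}, it changes sign when all the $w_j$ are reflected.

If $T(\mathbf w)=0$, then $t^*\in V$ and the penalty has zero gradient at $t^*$. By concavity, $t^*$ then maximizes the unpenalized sum. So $t_j^*$ maximizes $U_j(w_j)$ for every $j$.

\medskip\noindent{\bf Step 3: the waist inequality.}
Let $\mathbf E_N$ be the orthogonal sum of the spaces $E_N$ for the $k$ samples. The vector $\xi_N=(\xi_N(W_1),\dots,\xi_N(W_k))$ is standard Gaussian in $\mathbf E_N$. The map $z\mapsto T(\bar z)$ is continuous on $\mathbf E_N$, and it changes sign under the orthogonal involution $z\mapsto z(-\,\cdot)$. Let $R_N$ be the distance from $\xi_N$ to its zero set, and put $R=\liminf_NR_N$. Lemma~\ref{lem:waist}(i) gives $R_N^2\lst\chi_q^2$, and Fatou's lemma gives $R^2\lst\chi^2_q$.

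Fix an outcome outside a null set. Along a subsequence choose $\eta_N\in\mathbf E_N$ with $T(\bar\xi_N+\bar\eta_N)=0$ and $\|\eta_N\|_2\to R$, such that $\eta_N$ converges weakly to some $\eta=(\eta^1,\dots,\eta^k)$. Then $\bar\eta_N\to\bar\eta$ pointwise, with bounded norms $\|\cdot\|_*$. By \eqref{eq:interp} and the continuity of $T$,
\begin{equation}\label{eq:shift}
 T(\mathbf W+\bar\eta)=0,\qquad\sum_j\|\eta^j\|_2^2\le R^2 .
\end{equation}

\medskip\noindent{\bf Step 4: return to the samples.}
By Step 2 there is a $t^*\in V$ such that $t_j^*\in\bar I_j$ maximizes $u^j=U_j(W_j+\bar\eta^j)$ for each $j$. For $0<\delta<1$, the point $t=(1-\delta)t^*$ lies in $V\cap\prod_jI_j$, and $u^j(t_j)\to\max u^j$ as $\delta\downarrow0$. Choose $t_n\in V_n$ with $t_n\to t$. Lemma~\ref{lem:tilt} is deterministic, so it applies although $\eta$ depends on the outcome. With \eqref{eq:link} it gives, for small $\delta$,
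\[
 \limsup_n2\log\lambda(A,A\mathbf m)\le\sum_j\limsup_n\Lambda_{j,n}(t_{n,j})\le R^2+C\sum_j\{\max u^j-u^j(t_j)\}.
\]
Let $\delta\downarrow0$. The left side is then at most $R^2$ almost surely. By Fatou's lemma,
\[
 \limsup_n\Pr\{2\log\lambda(A,A\mathbf m)>x\}\le\Pr(R^2\ge x)\le\Pr(\chi_q^2>x).
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:all}}

Take any sequence of densities and modes, and pass to a subsequence as in Proposition~\ref{prop:emp}.

For part B, if $m+ht\in J_{n,\alpha}$ and $n$ is large, then $t$ maximizes some member of $\cN_n(c_\alpha)$. By Lemma~\ref{lem:near}(i) and (ii), almost surely all such $t$ eventually lie in a bounded interval. So $\Pr\{J_{n,\alpha}\not\subset[m-M_nh,m+M_nh]\}\to0$ for every sequence $M_n\to\infty$. This proves part B.

For part A, put $\hat t_n=(\widehat m_n-m)/h$ and $t_n^*=(m_n^*-m)/h$. By Remark~\ref{rem:argmax}, almost surely $\hat t_n$ is bounded and accumulates only at maximizers of $U(W)$. So we may assume that its medians $t_n^*$ converge to some $t^*\in\bar I$. The event that $\hat t_n\le t_n^*$ infinitely often has probability at least $1/2$, and likewise with the inequality reversed. Hence
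\begin{equation}\label{eq:med}
 \Pr\{U(W)\text{ has a maximizer}\le t^*\}\ge\tfrac12,\qquad
 \Pr\{U(W)\text{ has a maximizer}\ge t^*\}\ge\tfrac12 .
\end{equation}

We claim that $t^*\in I$. Suppose that a finite right end $b$ of $I$ maximizes $U(W)$. Then $U(W)-g$ is bounded below near $b$, and Theorem~\ref{thm:local}A gives
\[
 0\le Z(b-\delta)\le\int_0^\delta\{W(b)-W(b-s)\}\,ds+C\delta^2
\]
for small $\delta$. By scaling and Blumenthal's zero-one law, $\delta^{-3/2}$ times the integral has lower limit $-\infty$ almost surely. So $b$ is almost surely not a maximizer, and \eqref{eq:med} shows that $t^*\ne b$. The left end is treated in the same way.

Now put $T(w)=\argmax_t\{U(w)(t)-(t-t^*)^2\}-t^*$. As before, $T$ is continuous, and $T(w)=0$ implies that $t^*$ maximizes $U(w)$. By \eqref{eq:med}, $0$ is a median of $T(W)$. With $\xi_N=\xi_N(W)$ we have $T(\bar\xi_N)\to T(W)$ almost surely. So there are $\delta_N\to0$ such that $\{T(\bar\xi_N)\le\delta_N\}$ and $\{T(\bar\xi_N)\ge-\delta_N\}$ each have probability at least $\frac12-\delta_N$.

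Let $R_N$ be the distance from $\xi_N$ to $\{z\in E_N:|T(\bar z)|\le\delta_N\}$, and put $R=\liminf R_N$. Lemma~\ref{lem:waist}(ii) and Fatou's lemma give $R^2\lst\chi_1^2$. As in \eqref{eq:shift}, there is an $\eta$ with $\|\eta\|_2\le R$ and $T(W+\bar\eta)=0$. Lemma~\ref{lem:tilt} yields $\limsup\Lambda_n(t_n^*)\le R^2$ almost surely, and part A follows.\qed

\subsection{Proof of Theorem \ref{thm:pivot}}

Under the hypothesis, $h\sim2(\eps/\kappa)^{1/r}$. So $g_n(t)\to-|2t|^r$ on $I=\RR$, whatever $f$ may be. The convergence therefore follows from Proposition~\ref{prop:emp} and the next result, with $\DD_r=\Lambda_g(W)$. The stochastic bound then follows from Theorem~\ref{thm:main}.

\begin{proposition}
Suppose that $0\in I$. There is a measurable function $\Lambda_g:\cW\to[0,\infty)$, depending only on $g$, such that $\Lambda_n(0)\to\Lambda_g(w)$ for every admissible sequence with limit $w$.
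\end{proposition}

\begin{proof}
Lemma~\ref{lem:near}(iii), applied to $u_n$, gives
\[
 x:=\limsup_n\Lambda_n(0)\le C\{\max U(w)-U(w)(0)\}<\infty .
\]
If $0$ maximizes $U(w)$, the limit is $0$. Otherwise we may assume, by reflection, that the maximizers are positive. For small $\delta>0$ and $s\ge0$ put
\[
 \eta=1_{(0,\delta]}-1_{(\delta,2\delta]},\qquad \psi(s)=\int\eta\,U(w+s\bar\eta),\qquad a_n(u)=\eps\int\eta u\,d\nu_n .
\]
By Theorem~\ref{thm:local}B, $\psi$ is continuous. On bounded sets of $s$, for large $n$, the function $M_n(s)=\max_u\{\Psi_n(u)+sa_n(u)\}$ is convex. The maximum is attained at $u_n^{s\eta}$, in the notation of Lemma~\ref{lem:tilt}. So $M_n$ has subgradient $a_n(u_n^{s\eta})$, which tends to $\psi(s)$. It follows that $\psi$ is nondecreasing and that $M_n(s)-M_n(0)\to\int_0^s\psi$.

Choose $\tilde u_n$ with maximum at $0$ and $\Psi_n(\tilde u_n)=M_n(0)-\Lambda_n(0)/2-o(1)$. Then $\int\eta\tilde u_n\ge0$, and Lemma~\ref{lem:near}(i) gives $a_n(\tilde u_n)\ge-o(1)$. Since $M_n(s)\ge\Psi_n(\tilde u_n)+sa_n(\tilde u_n)$,
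\begin{equation}\label{eq:dual}
 -2\int_0^s\psi\le\liminf_n\Lambda_n(0)\qquad\text{for all }s\ge0 .
\end{equation}
In particular $\lim_{s\to\infty}\psi(s)\ge0$. The slope of $U(w)$ is bounded away from zero near $0$, so $\psi(0)<-\delta^3$ for small $\delta$. Let $s_\delta$ be the first solution of $\psi(s)=-\delta^3$, and put $L_\delta=-2\int_0^{s_\delta}\psi$. This number depends only on $g$, $w$ and $\delta$, and is measurable in $w$. Moreover
\[
 2\{\Psi_n(u_n)-\Psi_n(u_n^{s_\delta\eta})\}\to L_\delta+2s_\delta\psi(s_\delta)\le L_\delta\le x .
\]

Thus $u_n^{s_\delta\eta}\in\cN_n(x+1)$ eventually. By Lemma~\ref{lem:near}, its limit $u=U(w+s_\delta\bar\eta)$ is bounded by $C$ and $C$-Lipschitz near $0$, and has its maximizers in $[-C,C]$. Here $C$ does not depend on $\delta$. The equation $\psi(s_\delta)=-\delta^3$ says that $\{u(t+\delta)-u(t)\}/\delta$ has average $\delta$ over $0<t<\delta$. So $u$ is increasing up to $0$, and its slope is at most $\delta$ beyond $2\delta$. Hence $\max u-u(0)\le3C\delta$. Lemma~\ref{lem:near}(iii) and \eqref{eq:dual} now give
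\[
 L_\delta\le\liminf_n\Lambda_n(0)\le\limsup_n\Lambda_n(0)\le L_\delta+C'\delta,
\]
with $C'$ independent of $\delta$. Let $\delta\downarrow0$ and put $\Lambda_g(w)=\lim L_\delta$. Step 5 of Appendix~\ref{app:local} shows that every $w\in\cW$ is the limit of an admissible sequence, so this defines $\Lambda_g$ on all of $\cW$.
\end{proof}

\section{Some examples and comparisons}
\label{sec:examples}

\begin{example}[Analysis of variance for modes]
Suppose that $k$ populations have log-concave densities with locally symmetric modes. By Theorem~\ref{thm:main}, equality of the modes can be tested by referring
\[
 \inf_{m\in\RR}\ \sum_{j=1}^k2\log\lambda_{n_j}^{(j)}(m)
\]
to $\chi^2_{k-1}$. One population may be Laplace, another gamma, and a third may have a quartic peak. Likewise $\chi^2_1$ gives an asymptotically conservative interval for any contrast of the modes. This includes each least squares coefficient in a regression of the modes on group-level covariates. Only one-sample likelihood ratios have to be computed.
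\end{example}

\begin{example}[The peak of a concave regression in any dimension]\label{ex:reg}
Let $Y_i=\mu(x_i)+\xi_i$ with independent standard normal errors and distinct points $x_1,\dots,x_N\in\RR^d$. Assume that $\mu$ is concave on the convex hull $H$ of the design, and that both the design and $\mu$ are symmetric about $m$. Then, for all $d$ and $N$, the likelihood ratio statistic for the hypothesis that $m$ maximizes $\mu$ is dominated by $\chi^2_d$.

To see this, let $\cK$ be the closed convex cone of vectors of values of concave functions. For $\beta\in\cK$, let $\check\beta$ be the least concave function on $H$ with these values. It depends continuously on $\beta$ in the supremum norm. So
\[
 T(\beta)=\argmax_{x\in H}\{\check\beta(x)-|x-m|^2\}
\]
is continuous, and $T(\beta)=m$ if and only if $m$ maximizes $\check\beta$. Apply Theorem~\ref{thm:gauss}C with the permutation of coordinates induced by $x\mapsto2m-x$. No limit theory for the multivariate estimator is needed.
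\end{example}

\begin{remark}[The length $h_n$]\label{rem:lower}
The scale \eqref{eq:scale} is the analogue for densities of the local modulus of \citet{CCZ}. Let $0<\delta<1$, and let $\tilde f$ be the density proportional to $f\wedge f(m)e^{-\delta\eps_n}$. Its set of modes has length at least $\delta h_n$. Truncation changes $\sqrt f$ by at most $\delta/(2\sqrt n)$ in $L^2$, and normalization at most doubles this. So the total variation distance between the two laws of the sample is at most $\delta$. Suppose that an interval covers each mode of each member of $\cP$ with probability at least $1-\alpha$. Under $f$, it must then have length at least $\delta h_n$ with probability at least $1-2\alpha-\delta$. For $\alpha<1/2$ this matches the order in Theorem~\ref{thm:all}B. In the setting of Theorem~\ref{thm:pivot}, $h_n$ is of order $n^{-1/(2r+1)}$.
\end{remark}

\section{Further problems and potential developments}
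\label{sec:further}

\subsection{The best critical value}
The bound $\chi^2_q$ is sharp over all convex Gaussian models, but we do not claim that it is sharp for modes. The simulations of \citet{DW} suggest that $\DD_r$ increases stochastically with $r$, which we have not proved. It is natural to ask whether the midpoint of a flat top is least favourable among all locally symmetric modes.

\subsection{Other sampling schemes}
Independence within a sample enters only through Proposition~\ref{prop:emp}. Verifying admissibility for time series, or for regression residuals, would be a first step towards results for dependent data and for modal regression with continuous covariates.

\subsection{Densities in higher dimensions}
Example~\ref{ex:reg} suggests a $\chi^2_d$ bound for the mode of a centrally symmetric log-concave density on $\RR^d$. Our proof of Theorem~\ref{thm:local} is one-dimensional, and Remark~\ref{rem:cube} shows that convexity and symmetry alone cannot replace it.

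\appendix
\section{Proofs for Section \ref{sec:local}}
\label{app}

\subsection{A local Marshall inequality}

Fix $n$ and a measure $\nu=\nu_n$ with at least two atoms that satisfies the inequalities in (A1) and (A2). Put
\[
 v_n=\frac{e^{\eps u_n}-p}{\eps},\qquad Z_n'(t)=\nu((-\infty,t])-\frac1\eps\int_{-\infty}^te^{\eps u_n},\qquad Z_n(t)=\int_{-\infty}^tZ_n' .
\]
Then
\begin{equation}\label{eq:incr}
 Z_n'(t)-Z_n'(s)=w_n((s,t])-\int_s^tv_n .
\end{equation}
Call $t$ a \emph{contact point} unless $u_n$ is finite and affine in a neighbourhood of $t$. The contact points are the knots of $u_n$ and all points outside the interior of the convex hull of the atoms. Theorem~2.7 of \citet{DSS}, applied to the normalized measure, says that $Z_n\ge0$, with equality at every contact point. At such a point $t$, therefore,
\begin{equation}\label{eq:atom}
 -\nu\{t\}\le Z_n'(t-)\le0\le Z_n'(t)\le\nu\{t\}.
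\end{equation}
The atom $\nu\{t\}=w_n\{t\}$ is controlled by (A2). A \emph{gap} is a nondegenerate closed interval between consecutive contact points.

For a bounded interval $B$ put $d(B)=\int_B\sqrt p$. Log-concavity gives $\sqrt{p(t)}\le p(t/2)$, so
\begin{equation}\label{eq:d}
 P(B)\le d(B)\le\min\{|B|,\,2\rho(B)\}.
\end{equation}
The next lemma is a local version of the Marshall inequalities of \citet{DRW} and \citet{KGS}. Its bound does not involve the far end of the gap.

\begin{lemma}\label{lem:marshall}
Let $\Gamma=[\sigma,\tau]$ be a gap, let $x\in\Gamma$, and let $B$ be $[\sigma,x]$ or $[x,\tau]$. Then, for an absolute constant $C$,
\[
 \int_B|v_n|\le CK\rho(B)^{1/2}\{d(B)+\eps\}^{1/4}.
\]
\end{lemma}

\begin{proof}
On $\Gamma$ we have $v_n=py$, where $y=(e^{\eps(u_n-g_n)}-1)/\eps$. This function is convex because $u_n$ is affine on $\Gamma$. Let $\gamma$ minimize $y$ on $\Gamma$.

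\medskip\noindent{\bf Step 1: an initial piece.}
We show that, for $\sigma<a\le\gamma$ and $B_0=[\sigma,a]$,
\begin{equation}\label{eq:initial}
 \int_{B_0}v_n\le CK\rho(B_0)^{1/2}\{P(B_0)+\eps\}^{1/4}.
\end{equation}
Put $H(t)=P([\sigma,t])/P(B_0)$. Since $y$ is nonincreasing on $B_0$, we have $\int_\sigma^tv_n\ge H(t)\int_{B_0}v_n$ there. Now use $Z_n(a)\ge0=Z_n(\sigma)$, the inequality $Z_n'(\sigma-)\le0$, and \eqref{eq:incr}. This gives
\[
 \int_{B_0}v_n\int_{B_0}H\le\int_{B_0}w_n([\sigma,t])\,dt
 \le CK\rho(B_0)^{1/2}\Big\{P(B_0)^{1/4}\int_{B_0}H^{1/4}+\eps^{1/2}|B_0|\Big\}.
\]
The function $H$ is log-concave and $H(a)=1$. So $H(t)^{1/4}\le H(a-(a-t)/4)$, whence $\int_{B_0}H^{1/4}\le4\int_{B_0}H$.

By (A1) and concavity, the slope of $\log p$ on the right half of $B_0$ is at most $2\eps^{-1/4}/|B_0|$. With $\delta=\eps^{1/4}|B_0|/4$, this yields $P([a-\delta,a])\le e^{1/2}P([a-2\delta,a-\delta])$. Hence $H(a-\delta)\ge1/3$, and $|B_0|\le12\eps^{-1/4}\int_{B_0}H$. Dividing by $\int_{B_0}H$ proves \eqref{eq:initial}.

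\medskip\noindent{\bf Step 2: the whole gap.}
The set $\{y>0\}$ consists of an initial piece of $[\sigma,\gamma]$ and a final piece of $[\gamma,\tau]$. So \eqref{eq:initial} and its mirror image bound $\int_\Gamma(v_n)_+$. By \eqref{eq:incr} and \eqref{eq:atom}, $|\int_\Gamma v_n|\le|w_n(\Gamma)|+\nu\{\sigma\}+\nu\{\tau\}$. Consequently
\begin{equation}\label{eq:whole}
 \mathcal E:=\int_\Gamma|v_n|\le CK\rho(\Gamma)^{1/2}\{P(\Gamma)+\eps\}^{1/4}.
\end{equation}

\medskip\noindent{\bf Step 3: localization.}
By symmetry take $B=[\sigma,x]$. We have $\rho(\Gamma)\le\rho(B)+P(\Gamma)$. If $P(\Gamma)\le2d(B)$, the lemma follows from \eqref{eq:d} and \eqref{eq:whole}. Suppose then that $P(\Gamma)>2d(B)>0$.

Let $X$ have density $p/P(\Gamma)$ on $\Gamma$, and fix $t\in\Gamma$. Since $p(2z-t)\le\sqrt{p(2z-t)}\le p(z)/\sqrt{p(t)}$, the density of $(t+X)/2$ is at most $2/\sqrt{p(t)}$ times that of $X$. Take expectations in $y(t)\ge2y((t+X)/2)-y(X)$ and multiply by $p(t)$. We obtain
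\[
 v_n(t)\ge-5\sqrt{p(t)}\ \mathcal E/P(\Gamma).
\]
If $\gamma\le t\le x$, then $y(t)$ is at most the $P$-average of $y$ over $[x,\tau]$. This average is at most $2\mathcal E/P(\Gamma)$, because $P(B)<P(\Gamma)/2$. The positive part of $v_n$ on $B\cap[\sigma,\gamma]$ is covered by \eqref{eq:initial}. The rest of $\int_B|v_n|$ is therefore at most
\[
 7d(B)\frac{\mathcal E}{P(\Gamma)}\le CK\,d(B)\,\frac{\{\rho(B)+P(\Gamma)\}^{1/2}\{P(\Gamma)+\eps\}^{1/4}}{P(\Gamma)} .
\]
The last fraction decreases in $P(\Gamma)$. Replace $P(\Gamma)$ by $d(B)$ and use \eqref{eq:d}.
\end{proof}

Let $x\in\RR$, let $\tau$ be any contact point, and let $B$ be the closed interval between them. Either $x$ is a contact point, or its gap has an end in $B$. So the lemma, \eqref{eq:incr} and \eqref{eq:atom} give
\begin{equation}\label{eq:Zprime}
 |Z_n'(x)|\le CK\rho(B)^{1/2}\{d(B)+\eps\}^{1/4}.
\end{equation}

\subsection{Uniqueness}

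Comparing two solutions through their optimality conditions is a device used by \citet{GJW} and \citet{DW}. It leads to the differential inequality below. We show that this inequality forces uniqueness without any information on the spacing of knots.

\begin{lemma}\label{lem:liouville}
Let $D\in C^2(I)$, where $D''$ is a difference of concave functions, and suppose that the measure $D\,D^{(4)}$ is nonpositive. Suppose also that $D$ and $D'$ tend to $0$ at each finite end of $I$, and that $D'(t)=o(|t|)$ at each infinite end. Then $D''=0$.
\end{lemma}

\begin{proof}
Put $Q=(D')^2-DD''$. As measures, $Q''=(D'')^2-DD^{(4)}\ge(D'')^2$, so $Q$ is convex. It suffices to show that the limit of $Q'$ is nonnegative at the left end of $I$ and nonpositive at the right end. We use the identity
\begin{equation}\label{eq:Q}
 \int_s^tQ=2\int_s^t(D')^2-[DD']_s^t .
\end{equation}

Consider a finite end, which after reflection and translation is a left end at $0$. By \eqref{eq:Q}, $\int_0^tQ=o(t)$, so $Q(0+)=0$. If $Q'(0+)<0$, then $Q<0$ on some interval $(0,\delta)$. There $D\ne0$ and $(\log|D|)''=-Q/D^2>0$. But $\log|D|\to-\infty$ at $0$, which a convex function cannot do at a finite end point. Hence $Q'(0+)\ge0$. It follows that $D''$ is square integrable near $0$, and so
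\begin{equation}\label{eq:gain}
 D'(t)=o(t^{1/2}),\qquad D(t)=o(t^{3/2})\qquad\text{as }t\downarrow0 .
\end{equation}
This argument used the hypotheses only near the end in question.

Consider next an infinite end, which we may take to be $+\infty$. For small $s>0$ put $\tilde D(s)=s^3D(1/s)$. Then $\tilde D^{(4)}(s)=s^{-5}D^{(4)}(1/s)$ in the sense of distributions, so $\tilde D\tilde D^{(4)}\le0$. Both $\tilde D(s)$ and $\tilde D'(s)=3s^2D(1/s)-sD'(1/s)$ tend to $0$ as $s\downarrow0$. So \eqref{eq:gain} holds for $\tilde D$. Transforming back, $D(t)=o(t^{3/2})$ and $D'(t)=o(t^{1/2})$ as $t\to\infty$. By \eqref{eq:Q}, $\int_s^tQ=o(t^2)$ for fixed $s$. Convexity then forces $Q'(\infty)\le0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}
\label{app:local}

\noindent{\bf Step 1: uniqueness.}
Let $(u_1,Z_1)$ and $(u_2,Z_2)$ satisfy (i)--(iii), and put $D=Z_1-Z_2$. Then $D''=u_2-u_1$. The measures $\mu_i=-u_i''$ are nonnegative, and $Z_i\mu_i=0$ by (ii). Hence
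\[
 DD^{(4)}=(Z_1-Z_2)(\mu_1-\mu_2)=-Z_1\mu_2-Z_2\mu_1\le0 .
\]
Lemma~\ref{lem:liouville} gives $u_1=u_2$. Also, (i) and (iii) give $\int_s^t(u-g)=o(|t|)$ at an infinite end of $I$. By \eqref{eq:decay} and concavity, any solution $u$ tends to $-\infty$ there.

\medskip
In Steps 2--4, $(\nu_n)$ is admissible with constant $K$ and limit $w$. By (A2), every fixed nondegenerate subinterval of $I$ eventually contains an atom. So $u_n$ is eventually finite on each compact subset of $I$.

\medskip\noindent{\bf Step 2: a contact point near the origin.}
Suppose that $0$ lies inside a gap $[\sigma,\tau]$ and that $M=\min\{|G(\sigma)|,G(\tau)\}\ge8$. Apply Lemma~\ref{lem:marshall} from the end that attains the minimum, to the part of the gap where $|G|\le M$. This part contains $[-M,M]$, so $\int_{-M}^M|v_n|\le CKM^{3/4}$. By \eqref{eq:tail}, $p\ge1/2$ on $[-M/2,M/2]$. The convex function $y=v_n/p$ thus has $\int_{-M/2}^{M/2}|y|\le CKM^{3/4}$, and hence $|y|\le CKM^{-1/4}$ on $[-M/4,M/4]$.

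If $M$ exceeds a constant depending on $K$, it follows that $|u_n-g_n|\le1/2$ on $[-2,2]$. Then $u_n(0)\ge-1/2$, while $u_n(\pm2)\le-3/2$ by \eqref{eq:decay}. This is impossible for an affine function. So there is always a contact point $\tau_n$ with $|G(\tau_n)|\le C_K$. By \eqref{eq:Zprime}, \eqref{eq:d} and \eqref{eq:incr}, for all real $s<t$,
\begin{equation}\label{eq:growth}
 |Z_n'(t)|\le C_K(1+|t|)^{3/4},\qquad\Big|\int_s^tv_n\Big|\le C_K(1+|s|+|t|)^{3/4}.
\end{equation}

\medskip\noindent{\bf Step 3: compactness, and the finite ends of $I$.}
On compact subsets of $I$, $(p-1)/\eps$ is bounded. So \eqref{eq:growth} bounds the average of $(e^{\eps u_n}-1)/\eps$ over each fixed nondegenerate compact subinterval of $I$. Each such subinterval therefore contains a point where $u_n$ is bounded. By concavity, every subsequence has a further subsequence along which $u_n$ converges locally uniformly on $I$ to a finite concave function $u$. Then $v_n\to u-g$ locally uniformly.

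Let $b$ be a finite right end of $I$; left ends are symmetric. If $b<s<t$, then $g_n\to-\infty$ uniformly on $[s,t]$, so $\int_s^t(p-1)/\eps\to-\infty$. By \eqref{eq:growth}, $\int_s^t(e^{\eps u_n}-1)/\eps\to-\infty$ as well. Hence $\inf_{[s,t]}u_n\to-\infty$, and concavity gives $u_n(t)\to-\infty$.

Since $u_n$ has a finite limit to the left of $b$, it cannot be finite and affine on a fixed neighbourhood of $b$ for infinitely many $n$. So there are contact points $b_n\to b$. By \eqref{eq:Zprime}, on bounded sets,
\begin{equation}\label{eq:end}
 Z_n(b_n)=0,\qquad|Z_n'(t)|\le C(|t-b_n|+\eps)^{1/4}.
\end{equation}

\medskip\noindent{\bf Step 4: passage to the limit.}
There is a bounded sequence of contact points. This follows from Step 3 if $I\ne\RR$, and from Step 2 if $I=\RR$, since then $G(t)\to t$ everywhere. By \eqref{eq:incr} and \eqref{eq:growth}, along a further subsequence $Z_n\to Z$ and $Z_n'\to Z'$ locally uniformly on $I$, where $Z\in C^1(I)$ satisfies (i). Clearly $Z\ge0$. If $Z>0$ on a compact interval, that interval eventually has no contact point, so $u$ is affine there. This proves (ii). Condition (iii) follows from \eqref{eq:growth} and \eqref{eq:end}.

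By Step 1, all subsequential limits $u$ agree. This proves part C, and it proves part A for every $w$ that is the limit of an admissible sequence.

\medskip\noindent{\bf Step 5: existence and continuity.}
Suppose that $w^N\to w$ pointwise, and that each $w^N$ is the limit of an admissible sequence $(\nu_n^N)_n$ with a common constant $K$. Let $N(n)$ increase to infinity through all the integers. If it does so slowly enough, then $(\nu_n^{N(n)})$ is admissible with constant $K$ and limit $w$, and its maximizers differ from $U(w^{N(n)})$ by $o(1)$ on compact subsets of $I$. By part C, $U(w)$ exists and $U(w^N)\to U(w)$.

It remains to show that every $w\in\cW$ is the limit of an admissible sequence with constant $C(1+\|w\|_*)$. By \eqref{eq:interp} and the preceding paragraph, we may assume that $w=\bar\eta$ for a step function $\eta$ on $I$.

Put mass $\eps$ at each $t$ with $G(t)\in\eps^2\mathbb Z$ and $\log p(t)\ge-\eps^{-1/4}$. By \eqref{eq:tail} and \eqref{eq:epsn}, the noise of this measure on any interval is at most $\eps+n\eps\exp(-\eps^{-1/4})=O(\eps)$ in absolute value. Reweight the measure by $1+\eps\eta$. On the convex hull of $0$ and the support of $\eta$ we have $p=1+O(\eps)$. So by \eqref{eq:tiltnoise} the new noise is $\int_B\eta+O(\eps)$, uniformly in $B$. For large $n$ we also have $|\int_B\eta|\le C\|w\|_*P(B)^{1/4}\rho(B)^{1/2}$, and the term $O(\eps)$ is below $\eps^{1/2}$. This gives (A1)--(A3) with the required constant.\qed

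\subsection{Proof of Proposition \ref{prop:emp}}

Put $t_i=(X_i-m)/h$. By \eqref{eq:tail} and \eqref{eq:epsn}, the inequality in (A1) fails with probability at most $n\exp(-n^{1/12})$.

The variables $G(t_i)$ are uniform on an interval $\Omega$ of length $n\eps^2$. For an interval $D$ with end points $s$ and $t$, put
\[
 \beta(D)=\eps\,\#\{i:G(t_i)\in D\}-|D\cap\Omega|/\eps,\qquad\rho_0(D)=1+|s|+|t| .
\]
If $|D|\ge\eps^2$, the moment bounds for the binomial distribution give $E\beta(D)^8\le C|D|^4$. Hence
\[
 \Pr\{|\beta(D)|>K|D|^{1/4}\rho_0(D)^{1/2}\}\le CK^{-8}|D|^2\rho_0(D)^{-4}.
\]
The sum of $|D|^2\rho_0(D)^{-4}$ over the dyadic intervals of length $2^j$ is at most $C\min(2^j,2^{-2j})$. So, outside an event of probability at most $CK^{-8}$, we have $|\beta(D)|\le K|D|^{1/4}\rho_0(D)^{1/2}$ for all dyadic $D$ with $|D|\ge\eps^2$.

Any bounded interval is a union of such dyadic intervals, at most two of each length, and at most two remainders. Each remainder $D'$ lies in a dyadic $D$ with $\eps^2\le|D|<2\eps^2$, and then $|\beta(D')|\le|\beta(D)|+2\eps$. Summing a geometric series shows that the noise $w_n^0$ corresponding to $c=1$ satisfies the inequality in (A2) with a constant that is $O_p(1)$.

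The actual noise is
\[
 w_n(B)=c_nw_n^0(B)+(c_n-1)P(B)/\eps .
\]
Since $P(B)\le n\eps^2$, the second term is at most $\sqrt n\,|c_n-1|\,P(B)^{1/2}$ in absolute value. So the best constant $K_n$ for $w_n$ in (A2) is also $O_p(1)$.

The covariance of $w_n^0(B)$ and $w_n^0(B')$ is $P(B\cap B')-P(B)P(B')/(n\eps^2)$. For fixed $B$, the second term above equals $\zeta P(B)/(\eps\sqrt n)+o_p(1)$, which supplies the missing covariance. The summands of $w_n^0(B)$ are bounded by $\eps$. By Lindeberg's theorem, the variables $w_n((s,t])$, for $s<t$ in $I$, converge jointly to the increments of Brownian motion.

Consider the random element of $\RR^{\mathbb N}$ formed by $K_n$, $c_n$, the indicator of the inequality in (A1), and the variables $w_n((s,t])$ for rational $s<t$ in $I$. It converges in law along a subsequence. By Skorokhod's theorem we may assume that it converges almost surely. We then draw each sample from its conditional law given this element. Properties (A1) and (A2) hold almost surely, and (A2) extends the convergence in (A3) from rational to all end points.\qed

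\end{document}
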